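# The p-value of a Fixed Tolerance: Exact Exponents for the Calibrated Distance Test under Logistic Gaussian Priors

Claude

*Autonomous unpublished manuscript*

**Summary**

Rousseau (2007) tests the fit of a model through the posterior expected distance to it, calibrates this statistic by a conditional predictive p-value, and asks which tolerance a given level implies. We reverse the question: which level corresponds to a fixed tolerance ε? We answer it for smooth, compactly parametrised families of positive densities on [0,1]. The alternative is a logistic Gaussian prior with full support and Hölder covariance, embedded or not. If the true density is positive and continuous, with a unique interior Kullback-Leibler projection, the level is $\exp\{-nI(\varepsilon)+o_P(n)\}$, where $I$ is explicit and depends only on the distance. The p-value is then Bahadur efficient with the Kullback-Leibler divergence, but not with the Hellinger or $L_1$ distance. For the same families and priors, the Bayes rule for the interval hypothesis has the best possible error exponent at every positive continuous density off the boundary. These results come from an inequality between the posterior distance and the Bayes factor which holds for every sample. For dyadic random histograms and a uniform null, the exponent can be smaller, and even zero.

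*Keywords and Phrases:* Bahadur efficiency; Bayes factors; Conditional predictive p-values; Interval null; Large deviations.

## 1. INTRODUCTION

Let $X=(X_1,\dots,X_n)$ be independent observations with density $f$, and let $\mathcal F=\{f_\eta,\eta\in\Theta_0\}$ be a parametric model. For a distance or divergence $d$, write $d(f,\mathcal F)=\inf_\eta d(f,f_\eta)$. The fit of the model can be expressed in two ways.

- Interval null: $d(f,\mathcal F)\le\varepsilon$, against $d(f,\mathcal F)>\varepsilon$.
- Point null: $f\in\mathcal F$, against $f\notin\mathcal F$.

Rousseau (2007) examines two procedures for the second problem as substitutes for a test of the first. One is the Bayes factor. The other starts from a prior $\pi$ on densities and the statistic
$$H(X)=E^\pi[d(f,\mathcal F)\mid X].$$
Under her distance based loss, the Bayes rule rejects the interval null when $H(X)>\varepsilon$. If ε is not specified, $H$ is calibrated by the conditional predictive p-value of Bayarri and Berger (2000). As in Robert and Rousseau (2003), the conditioning statistic is the maximum likelihood estimator $\hat\eta$. Let $M$ be the law of a sample $Y$ drawn from $f_\eta$, with η drawn from a prior $\pi_0$. Then
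$$\alpha_n(\varepsilon)=M[H(Y)>\varepsilon\mid\hat\eta(Y)=\hat\eta(X)],\qquad p_{cpred}=\alpha_n(H(X)).\tag{1}$$

The function $\alpha_n$ converts tolerances into levels. Rousseau fixes the level and relates the resulting tolerance to the posterior rate of convergence. That tolerance tends to zero and depends on the prior. Its order can also change with η when $\mathcal F$ is not embedded in the alternative. However, a tolerance which expresses practical relevance does not shrink with $n$. We therefore fix ε and look for the level. This also tells us how small the p-value is when the model is wrong.

Under the assumptions of Theorem 4 (a smooth compact family of positive densities, a logistic Gaussian prior and a regular true density), the answer is the same for all families, parameters and covariances, with or without embedding. It is
$$\alpha_n(\varepsilon)^{1/n}\to e^{-\varepsilon}\quad\text{(Kullback-Leibler)},\qquad \alpha_n(\varepsilon)^{1/n}\to(1-\varepsilon/2)^2\quad\text{(squared Hellinger)}.$$
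The reason is a deterministic relation between Rousseau's two procedures. With the Kullback-Leibler divergence, the Bayes factor in favour of the point null is at most $\exp\{-nH(X)+o(n)\}$, whatever the sample.

Earlier work on these p-values has mostly concerned their null distribution; see Robert and Rousseau (2003), Fraser and Rousseau (2008) and, for posterior predictive p-values, Shen and Tokdar (2025). Salomond (2018) obtains separation rates for distance based Bayesian tests from posterior contraction. Contraction under logistic Gaussian priors is established by van der Vaart and van Zanten (2008a) and, with embedding, by Tokdar, Jiang and Cunningham (2022).

The general exponential bounds for posteriors do not reach the exponents above. The square root argument of Walker (2004) gives half of the Hellinger exponent, and Section 4 shows that its hypotheses allow no more. For a posterior tempered by a power $a<1$, Zhang (2006) and Bhattacharya, Pati and Yang (2019) control the Rényi divergence of order $a$ with exponent $(1-a)\varepsilon$. This vanishes in the Kullback-Leibler limit.

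Exact exponents are known for more explicit statistics. They include the multinomial likelihood ratio (Hoeffding, 1965), divergences on partitions (Barron, 1989; Beirlant et al., 2001), kernel estimators (Louani, 2000) and maximum likelihood estimators in exponential families (Kester and Kallenberg, 1986). Bahadur and Bickel (2009) treat the Bayes factor as a test statistic. Our rate functions are the ones familiar from this literature. What appears to be new is that a nonparametric posterior attains them, and that they survive conditioning on $\hat\eta$.

Section 2 compares the posterior distance with the Bayes factor. Section 3 determines the level of a tolerance, for a fixed null and then for a parametric family, and gives the error exponents of the interval test. Section 4 shows that other priors can behave differently. The longer proofs are in Section 5.

## 2. DOES THE BAYES FACTOR BOUND THE POSTERIOR DISTANCE?

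### 2.1. Setting and assumptions

All densities are on $[0,1]$. For a density $q$, we write $q(X)=\prod_iq(X_i)$ and denote by $P_q$ the law of the sample. The marginal likelihoods are $m(X)=\int f(X)d\pi(f)$ and $m_0(X)=\int f_\eta(X)d\pi_0(\eta)$, and the Bayes factor is $B_n=m_0/m$. Let $\mathcal P$ be the set of positive continuous densities. A subset of $\mathcal P$ is called compact if its logarithms form a compact subset of $C[0,1]$. The letters $c,C$ denote positive constants.

We consider three choices of $d$, each with a function $I$.

| $d(f,q)$ | $I(\varepsilon)$ | range |
|---|---|---|
| $K(f,q)=\int f\log(f/q)$ | $\varepsilon$ | $0<\varepsilon<\infty$ |
| $h^2(f,q)=\int(\sqrt f-\sqrt q)^2$ | $-2\log(1-\varepsilon/2)$ | $0<\varepsilon<2$ |
| $\lVert f-q\rVert_1$ | $\min_{0<a\le1-\varepsilon/2}\mathrm{kl}(a+\varepsilon/2,a)$ | $0<\varepsilon<2$ |

Here kl is the Kullback-Leibler divergence between Bernoulli laws, $I(0)=0$, and ε always lies in the stated range. Each $d$ has the form $\int\Phi(f,q)$, with Φ jointly convex and homogeneous of degree one. Each $I$ is convex, continuous and increasing, and
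$$I(d(f,q))\le K(f,q).\tag{2}$$
For $h^2$ this is Jensen's inequality. For $L_1$ it follows by reduction to the set $\{f>q\}$ and its complement (Vajda, 1970).

When $q=1$, equality holds in (2) at each value of $d$ for a density taking two values. We can smooth such a density, starting from a slightly larger ε. Thus for every $\delta>0$ there is $v_0\in\mathcal P$ with
$$v_0(0)=v_0(1),\qquad d(v_0,1)>\varepsilon,\qquad K(v_0,1)<I(\varepsilon)+\delta.\tag{3}$$

The null model satisfies the following condition.

**(F)** $\Theta_0\subset\mathbb R^r$ is compact and convex with non-empty interior. The function $(\eta,x)\mapsto\log f_\eta(x)$ is $C^2$ on $\Theta_0\times[0,1]$, the model is identifiable, and its Fisher information is invertible. The density of $\pi_0$ is bounded away from zero. We also allow $\mathcal F$ to be a single density of $\mathcal P$, in which case there is no conditioning in (1).

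This covers exponential families with $C^2$ statistics. After the observations are transformed by a fixed $F_{\eta_*}$, where $F_\eta$ is the distribution function of $f_\eta$, it also covers the logistic location and Cauchy location-scale families. Like the tail condition in Theorem 2 of Rousseau (2007), it excludes the normal family.

For $w\in C[0,1]$ put $g_w=e^w/\int e^w$. Let $W$ be a centred Gaussian process with continuous paths and reproducing kernel Hilbert space $\mathbb H$. Our main condition on the alternative is the following.

**(G)** For some $\beta\in(0,2]$, $E(W(u)-W(u'))^2\le C|u-u'|^\beta$, and $\mathbb H+\mathbb R$ is dense in $C[0,1]$. Under π, either $f=g_W$ (no embedding), or $f=f_\eta\,g_W(F_\eta)$ (the embedding of Verdinelli and Wasserman, 1998). In the second case η is independent of $W$ and has a density bounded away from zero on $\Theta_0$.

One half of Theorem 4 needs only a support condition, which follows from (G).

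**(S)** For all $q\in\mathcal P$ and $\delta>0$, $\pi(f\ge e^{-\delta}q\text{ on }[0,1])>0$.

Finally, let $\kappa^2=\sup_uEW(u)^2$ and
$$\gamma_n=\sup_\nu\sum_j\log(1+n\lambda_j(\nu)).$$
Here ν ranges over the probability measures on $[0,1]$, and the $\lambda_j(\nu)$ are the eigenvalues of the covariance of $W$ in $L_2(\nu)$.

### 2.2. An inequality valid for every sample

**Theorem 1** *Let $W$ be any centred Gaussian process with continuous paths, let π be the law of $g_W$, and let $\bar f$ be the posterior mean of $f$. For all $n$, all $X,X'\in[0,1]^n$ and all $w\in\mathbb H$:*

- *(i)* $\displaystyle nE^\pi[K(f,g_w)\mid X]\le\log\frac{m(X)}{g_w(X)}+\frac12\|w\|_{\mathbb H}^2+\gamma_n$;
- *(ii)* $nE^\pi[K(f,\bar f)\mid X]\le\gamma_n$;
- *(iii)* $\big(\sum_iw(X_i)-n\int w\bar f\big)^2\le2\|w\|^2_{\mathbb H}(\log m(X)+\gamma_n)$;
- *(iv)* $|\log m(X)-\log m(X')|\le2n\kappa\sum_i\{E(W(X_i)-W(X_i'))^2\}^{1/2}$.

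*Moreover $\gamma_n=o(n)$.*

Section 5.1 contains the proof.

*Remark 1.* Replacing the left side of (i) by zero gives a regret bound of the kind proved by Seeger, Kakade and Foster (2008), in which a similar determinant appears. The point of (i) is that the posterior divergence can be added to such a bound with coefficient one. Theorem 3 shows that this coefficient cannot be increased.

**Corollary 2** *Assume (F) and (G), and let $\mathcal Q\subset\mathcal P$ be compact. There is a sequence $c_n=o(n)$ such that, for all $X$ and all $q\in\mathcal Q$,*
$$nE^\pi[K(f,q)\mid X]\le\log\frac{m(X)}{q(X)}+c_n.\tag{4}$$
*With embedding, the same bound holds for $nE^\pi[K(f,q)\mid X,\eta]$, for every η. Taking $\mathcal Q=\mathcal F$ gives, for each of the three distances,*
$$B_n(X)\le\exp\{-nI(H(X))+c_n\}.\tag{5}$$

*Proof of Corollary 2.* Suppose first that there is no embedding, and fix $\delta>0$. By density and compactness, finitely many $w\in\mathbb H$ suffice to have $|\log(g_w/q)|\le\delta$ for each $q\in\mathcal Q$. Theorem 1(i) then gives (4) with remainder $2n\delta+C_\delta+\gamma_n$. The infimum of this remainder over δ is $o(n)$.

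With embedding, condition on η and transform the observations by $F_\eta$. Divergences are unchanged, and $q$ becomes $(q/f_\eta)\circ F_\eta^{-1}$. As $q$ and η vary, these densities form a compact set. Hence
$$nE^\pi[K(f,q)\mid X,\eta]\le\log\{m_\eta(X)/q(X)\}+o(n)$$
uniformly, where $m_\eta$ is the marginal likelihood given η. By Theorem 1(iv),
$$|\log m_\eta(X)-\log m_{\eta'}(X)|\le Cn^2|\eta-\eta'|^{\beta/2}.$$
Integrating over $|\eta'-\eta|\le n^{-4/\beta}$ gives $m_\eta(X)\le Cn^{4r/\beta}m(X)$. This proves the conditional bound, and (4) follows.

By (2) and Jensen's inequality, $I(H)\le E^\pi[K(f,f_{\hat\eta})\mid X]$. Since $f_{\hat\eta}(X)\ge m_0(X)$, inequality (4) with $q=f_{\hat\eta}$ gives (5). □

*Example 1 (Series priors).* Let $W=\sum_{j\ge1}\sigma_j\xi_j\varphi_j$, where the $\xi_j$ are independent standard normal and $\sigma_j>0$. Hadamard's inequality gives
$$\gamma_n\le\sum_j\log(1+n\sigma_j^2\|\varphi_j\|_\infty^2).$$
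For the Legendre basis used by Verdinelli and Wasserman, $\|\varphi_j\|^2_\infty=2j+1$, and (G) holds if $\sum j^5\sigma_j^2<\infty$. For the cosine basis with $\sigma_j=j^{-a-1/2}$, (G) holds for every $a>0$, and $\gamma_n=O(n^{1/(2a+1)})$.

## 3. THE LEVEL ASSOCIATED WITH A GIVEN TOLERANCE

### 3.1. A fixed null distribution

After a probability transform, we may take the null density to be uniform, with sampling law $P_0$. The tolerance implied by a level α is $\varepsilon_n(\alpha)=\inf\{\varepsilon:P_0[H>\varepsilon]\le\alpha\}$.

**Theorem 3** *Let $d=K$, and let π be as in Theorem 1, with $W$ not almost surely a constant function.*

- *(i) For all $n$ and α, $\varepsilon_n(\alpha)\le\{\gamma_n+\log(1/\alpha)\}/n$. The p-value is at most $\exp\{\gamma_n-nH(X)\}$.*
- *(ii) If $L_n/\gamma_n\to\infty$ and $L_n/n\to0$, then $\varepsilon_n(e^{-L_n})\sim L_n/n$.*

*Proof of Theorem 3.* Theorem 1(i) with $w=0$ gives $E_0e^{nH}\le e^{\gamma_n}$. This proves (i) and the upper bound in (ii).

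For the lower bound, take a non-constant $w\in\mathbb H$, with mean μ and variance $\sigma^2$ under the uniform law. Fix $\delta\in(0,1/2)$ and put $s_n=\sigma\{2(1-\delta)L_n/n\}^{1/2}$. Since $\gamma_n\to\infty$, we have $ns_n^2\to\infty$. Cramér's moderate deviation theorem gives
$$P_0\Big[n^{-1}\sum_iw(X_i)\ge\mu+s_n\Big]=e^{-(1-\delta+o(1))L_n}.$$
Also $P_0[\log m>2L_n]\le e^{-2L_n}$. For large $n$, the first event therefore occurs without the second with probability greater than $e^{-L_n}$.

When this happens, Theorem 1(iii) gives $\int(w-\mu)\bar f\ge s_n(1-o(1))$. With $t=s_n/\sigma^2$, the variational formula for $K$ yields
$$H\ge K(\bar f,1)\ge t\int(w-\mu)\bar f-\log\int e^{t(w-\mu)}\ge(1-\delta-o(1))\frac{L_n}n.$$
Hence $\varepsilon_n(e^{-L_n})\ge(1-2\delta)L_n/n$ for large $n$. □

*Remark 2.* At a fixed level, the leading term in (i) is $\gamma_n/n$. For the cosine prior of Example 1 this is $O(n^{-2a/(2a+1)})$, the square of the usual posterior rate, in agreement with Rousseau's analysis. Once $\log(1/\alpha)$ is of larger order than $\gamma_n$, the prior disappears from the leading term.

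### 3.2. A parametric family

**Theorem 4** *Assume (F). Let the true density $f^*$ belong to $\mathcal P$. Unless $\mathcal F$ is a single density, assume that $\eta\mapsto K(f^*,f_\eta)$ has a unique minimiser $\eta^\perp$, interior to $\Theta_0$. For each of the three distances and each ε:*

- *(i) If π is any prior satisfying (S), then $-n^{-1}\log\alpha_n(\varepsilon)\le I(\varepsilon)+o_P(1)$.*
- *(ii) If π satisfies (G), then in $P_{f^*}$-probability*
$$-\frac1n\log\alpha_n(\varepsilon)\to I(\varepsilon),\qquad-\frac1n\log p_{cpred}\to I(d(f^*,\mathcal F)).$$

The proof occupies Sections 5.2 and 5.3.

*Remark 3.* The family drops out of the limit for a simple reason. At the least possible cost, a null sample can imitate $f_\eta$ multiplied by a rapidly oscillating factor. Such a factor hardly moves $\hat\eta$, and no other member of $\mathcal F$ can absorb it.

*Remark 4.* Under (G), the p-value computed for the point null estimates the distance that defines the interval null. With the squared Hellinger distance,
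$$2\big(1-p_{cpred}^{1/(2n)}\big)\to h^2(f^*,\mathcal F).$$
Comparing $p_{cpred}$ with $(1-\varepsilon/2)^{2n}$ therefore gives the correct decision on the interval hypothesis with probability tending to one, provided $h^2(f^*,\mathcal F)\ne\varepsilon$.

*Remark 5.* No valid p-value has an exponent larger than $K(f^*,\mathcal F)$ (Bahadur and Raghavachari, 1972). For $f^*\notin\mathcal F$, the Bahadur efficiency of the calibrated test is thus
$$I(d(f^*,\mathcal F))/K(f^*,\mathcal F).$$
It equals one for $d=K$. It is less than one for the other two distances, because (2) is strict for them when $f/q$ is continuous and non-constant. For a fixed null $f_0$ and $f^*=f_0(1+ta)$ with $t\to0$, the efficiency tends to $1/2$ for $h^2$ and to $(\int|a|f_0)^2/\int a^2f_0$ for $L_1$. Near the null, the Hellinger test thus needs twice as many observations to reach the same very small p-value.

### 3.3. Errors of the interval test

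We now consider the Bayes rule itself, which rejects when $H>\varepsilon$. Call a sequence of tests consistent if its probability of error tends to zero at every $g\in\mathcal P$ with $d(g,\mathcal F)\ne\varepsilon$. For $q\in\mathcal P$ define
$$R^+(\varepsilon)=\inf\{K(g,q):d(g,\mathcal F)>\varepsilon\},\qquad R^-(\varepsilon)=\inf\{K(g,q):d(g,\mathcal F)<\varepsilon\},$$
where the infima are over all densities $g$.

**Theorem 5** *Assume (F) and (G), and let $q\in\mathcal P$ with $d(q,\mathcal F)\ne\varepsilon$. Put $R=R^+(\varepsilon)$ if $d(q,\mathcal F)<\varepsilon$, and $R=R^-(\varepsilon)$ otherwise. Then $R>0$, and under $P_q$ the Bayes rule errs with probability $e^{-nR+o(n)}$. Every consistent sequence of tests errs under $P_q$ with probability at least $e^{-nR+o(n)}$.*

The proof is in Section 5.4. A single rule thus has the best exponent at all these densities at once, for both kinds of error.

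## 4. OTHER PRIORS

By Theorem 4(i), no prior satisfying (S) has an exponent larger than $I$. We now show that it can have a smaller one. Throughout this section the null is the uniform density.

### 4.1. Summability guarantees only half of the exponent

Take $d=h^2$ and a discrete prior satisfying (S), with atoms $f_j$ and weights $\pi_j$ such that $\sum\sqrt{\pi_j}<\infty$. As in Walker (2004), for $\varepsilon'<\varepsilon$,
$$E_0\Big\{\sum_{j:h^2(f_j,1)>\varepsilon'}\pi_jf_j(X)\Big\}^{1/2}\le C(1-\varepsilon'/2)^n.$$
By (S), $m(X)\ge e^{-o(n)}$. If $H>\varepsilon$, the posterior mass of $\{h^2>\varepsilon'\}$ is at least $(\varepsilon-\varepsilon')/2$. Hence $P_0[H>\varepsilon]\le e^{-nI(\varepsilon)/2+o(n)}$. The next example shows that the factor $1/2$ cannot be improved.

*Example 2 (Densities depending on one digit).* Fix a rational $0<s<1-\varepsilon/2$. Take an integer $b$ such that $sb$ is an integer, and take $1<\lambda<1/s$. Let $g_j(x)$ equal λ, $b(1-\lambda s)$ or $0$ according as the $j$th digit of $x$ in base $b$ is less than, equal to or greater than $sb$. Then
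$$\int\sqrt{g_j}=s\sqrt\lambda+\{(1-\lambda s)/b\}^{1/2},$$
so $h^2(g_j,1)>\varepsilon$ when $b$ is large and λ is close to one.

List the positive $b$-adic histograms with rational heights as $q_1,q_2,\dots$, allowing repetitions, so that $q_i$ depends only on the first $i$ digits. Give $g_j$ and $q_i$ weights proportional to $2^{-j}$ and $e^{-i^3}$. This prior satisfies (S) and the summability condition.

Let $j=\lceil\sqrt n\rceil$, and condition on every observation having its $j$th digit below $sb$. This event has probability $s^n$. On it, the likelihood of $g_j$ is $\lambda^n$. The likelihoods of the other $g_{j'}$, and of the $q_i$ with $i<j$, have conditional mean one. Those of the remaining $q_i$ have conditional mean at most $s^{-n}$, and their total weight is $O(e^{-n^{3/2}})$. The posterior therefore concentrates on $g_j$, and $P_0[H>\varepsilon]\ge s^n/2$ for large $n$. Here $s$ can be arbitrarily close to $e^{-I(\varepsilon)/2}$.

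### 4.2. Random histograms

Draw a number of equal bins $k\in\{1,2,4,\dots\}$ with probability $\pi(k)\propto\exp(-bk^\zeta)$, where $b,\zeta>0$. Then draw the bin probabilities uniformly on the simplex. Put $\varepsilon_*=\int_0^\infty xe^{-x}\log x\,dx\approx0.423$.

**Theorem 6** *For this prior, the uniform null and $d=K$, let $e_n(\varepsilon)=-n^{-1}\log P_0[H>\varepsilon]$.*

- *(i) If $\zeta>1$, then $e_n(\varepsilon)\to\varepsilon$ for all $\varepsilon>0$.*
- *(ii) If $\zeta=1$, then for every $b$, $\limsup_ne_n(\varepsilon)<\varepsilon$ for all $\varepsilon<\varepsilon_*$ close enough to $\varepsilon_*$.*
- *(iii) If $\zeta<1$, then $e_n(\varepsilon)\to0$ for all $\varepsilon<\varepsilon_*$.*

See Section 5.5 for the proof. The loss comes from histograms with about $n$ bins, which are far from the null but generate samples resembling null samples. Barron, Schervish and Wasserman (1999) use this mechanism to produce an inconsistent posterior. Here the prior has an atom at the null and the posterior is consistent there, so the mechanism affects only the tail of $H$.

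### 4.3. Discussion

Within the scope of (F) and (G), a fixed tolerance translates into a level whose exponent depends only on the distance. The choice of distance then matters, since only the Kullback-Leibler divergence, among the three considered, gives a fully efficient p-value.

We have not treated nulls with unbounded likelihood ratios, or hyperpriors on the covariance of $W$. Theorem 6 suggests that the tail of such a hyperprior would matter. For mixtures of betas or of triangular densities, Theorem 4(i) applies whenever (S) holds, but we do not know the exact exponent.

## 5. APPENDIX

### 5.1. Proof of Theorem 1

We use two known devices. The first is integration by parts under a posterior, as in Dalalyan, Grappin and Paris (2018). The second is the bound on entropy by Fisher information, used in Bayesian form by Efroimovich (1979).

Let $(T_j)$ be an orthonormal basis of $\mathbb H$. Then $W=\sum_j\theta_jT_j$ with independent standard normal $\theta_j$, and the series converges uniformly almost surely (van der Vaart and van Zanten, 2008b). The map $T=(T_j):[0,1]\to\ell_2$ is continuous and satisfies $|T|\le\kappa$. The non-zero eigenvalues of $C_\nu=\int TT^t\,d\nu$ are the $\lambda_j(\nu)$.

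*A finite number of terms.* We first keep $k$ terms. Write $g_\theta=\exp\{\theta\cdot T-\psi(\theta)\}$, $S=\sum_iT(X_i)$ and $l(\theta)=\theta\cdot S-n\psi(\theta)$. The posterior density ρ satisfies
$$\log\rho(\theta)=l(\theta)-\tfrac12|\theta|^2-\tfrac k2\log(2\pi)-\log m.\tag{6}$$
Let $E$ denote the posterior expectation, and let $\bar\theta$ and Σ be the posterior mean and covariance. Since ρ has Gaussian tails, integration by parts gives $E\nabla\log\rho=0$ and $E[\theta\,\nabla\log\rho^t]=-\mathrm{Id}$. The first identity reads
$$\bar\theta=S-n\int T\bar f.\tag{7}$$

Let $w=a\cdot T$. Direct calculation gives
$$nK(g_\theta,g_a)=l(\theta)-l(a)-(\theta-a)\cdot\nabla l(\theta).\tag{8}$$
Substitute (6) and $\nabla l=\nabla\log\rho+\theta$, and take expectations. This gives the identity
$$\begin{aligned}nEK(g_\theta,g_a)={}&\log m-l(a)+\tfrac12|a|^2-\tfrac12|\bar\theta-a|^2\\&+\big\{E\log\rho+\tfrac k2\log(2\pi e)\big\}+\tfrac12\{k-\operatorname{tr}\Sigma\}.\end{aligned}\tag{9}$$

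The Fisher information matrix of ρ is
$$J=-E\nabla^2\log\rho=\mathrm{Id}+nE\operatorname{Cov}_{g_\theta}(T)\le\mathrm{Id}+n\int TT^t\bar f,$$
so $\log\det J\le\gamma_n$. Stam's inequality states that a smooth density on $\mathbb R^k$ whose Fisher information has trace $k$ has entropy at least $\frac k2\log(2\pi e)$; see Dembo, Cover and Thomas (1991). Applied to $J^{1/2}\theta$, it bounds the first brace in (9) by $\frac12\log\det J$. The Cramér-Rao inequality $\Sigma\ge J^{-1}$ gives
$$k-\operatorname{tr}\Sigma\le\operatorname{tr}(\mathrm{Id}-J^{-1})\le\log\det J.\tag{10}$$
The second line of (9) is therefore at most $\gamma_n$, which proves (i).

For (ii), let $\theta'$ be an independent posterior draw. Taking $a=\theta'$ in (8) and averaging gives $nEK(g_\theta,g_{\theta'})=k-\operatorname{tr}\Sigma\le\gamma_n$. This implies (ii), because $K$ is convex in its second argument.

For (iii), take $a=0$ in (9). The left side is non-negative, so $|\bar\theta|^2\le2(\log m+\gamma_n)$. Now use (7).

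For (iv), regard $\log m$ as a function of $S$ on the ball $|S|\le n\kappa$. Its gradient is $\bar\theta$, whose norm is at most $2n\kappa$ by (7).

*Passage to the limit.* Let $Z$ be the supremum of the uniform norms of the partial sums of $W$. By Fernique's theorem, $Z$ has all exponential moments. The truncations of $w$ converge uniformly, the likelihoods are at most $e^{2nZ}$, and $K(g_w,g_{w'})\le2\|w-w'\|_\infty$. Dominated convergence thus extends (i), (iii), (iv) and the bound for two independent draws to $k=\infty$.

*The order of $\gamma_n$.* Let Π be the orthogonal projection on the span of $T(1/k),\dots,T(k/k)$. Fischer's determinant inequality gives
$$\log\det(\mathrm{Id}+nC_\nu)\le k\log(1+n\kappa^2)+n\sup_u|T(u)-\Pi T(u)|^2.$$
The supremum tends to zero as $k\to\infty$, by uniform continuity. Hence $\gamma_n=o(n)$. □

### 5.2. Two lemmas on the maximum likelihood estimator

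We work under the assumptions of Theorem 4, with $r\ge1$. Write $|A|$ for Lebesgue measure, $V_\tau$ for the closed ball of radius τ about $\eta^\perp$, and $\dot l(\eta,x)$ for the score. By the uniform law of large numbers, $\hat\eta\to\eta^\perp$ in $P_{f^*}$-probability.

**Lemma 7** *If $A_n$ are Borel sets with $n^r|A_n|\to0$, then $P_{f^*}[\hat\eta\in A_n]\to0$.*

*Proof.* The vectors $\partial_x\dot l(\eta^\perp,x)$, $0<x<1$, span $\mathbb R^r$. Otherwise some non-trivial linear combination of the scores would be constant, hence zero, and the Fisher information would be singular. By continuity, there are disjoint intervals $D_1,\dots,D_r$ and a ball $V_\tau$ interior to $\Theta_0$ such that
$$\Big|\sum_j\dot l(\eta,z_j)-\sum_j\dot l(\eta,z_j')\Big|\ge c|z-z'|,\qquad\eta\in V_\tau,\quad z,z'\in\prod_jD_j.$$

With probability tending to one, $\hat\eta\in V_\tau$ and each $D_j$ contains an observation. Condition on which observations fall in each $D_j$, and on the values of all observations except the first in each $D_j$. The remaining vector $z$ has a density bounded by a constant.

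Suppose that $\hat\eta(z)$ and $\hat\eta(z')$ both lie in $V_\tau$. Subtracting their likelihood equations gives $c|z-z'|\le Cn|\hat\eta(z)-\hat\eta(z')|$. Thus $\{z:\hat\eta(z)\in A_n\cap V_\tau\}$ is the image of a subset of $A_n$ under a $Cn$-Lipschitz map. Its measure is at most $(Cn)^r|A_n|$. □

For $v\in\mathcal P$, let $Q_v$ be the law of a sample from $f_\eta\,v(F_\eta)$, with η drawn from $\pi_0$. In particular $Q_1=M$.

**Lemma 8** *There are $\tau,\delta_0,c>0$ with the following property. If the distribution function of $v$ is uniformly within $\delta_0$ of the identity, then for large $n$, $Q_v[\hat\eta\in A]\ge c|A|$ for all Borel sets $A\subset V_\tau$.*

*Proof.* Represent the sample as $F_\eta^{-1}(U_i)$, where the $U_i$ have density $v$ and are independent of η. With probability tending to one, their empirical distribution function is within $2\delta_0$ of the identity. Fix such values $U_i$, and put
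$$L(t,\eta)=n^{-1}\sum_i\log f_t(F_\eta^{-1}(U_i)),\qquad\Psi(\eta)=\operatorname{argmax}_tL(t,\eta).$$
When $\delta_0$ is small, equicontinuity shows that $L$ and its Hessian in $t$ are uniformly close to $\int f_\eta\log f_t$ and its Hessian. We can therefore choose τ, and then $\delta_0$, so that:

- $V_{3\tau}$ is interior to $\Theta_0$, and $\partial_t^2L\le-c\,\mathrm{Id}$ on $V_{3\tau}\times V_{3\tau}$;
- for $\eta\in V_{2\tau}$, every maximiser of $L(\cdot,\eta)$ is within τ of η, by identifiability.

The gradient $\partial_tL$ is Lipschitz in η, with a constant independent of $n$ and $U$. By strong concavity, Ψ is then uniquely defined and $C$-Lipschitz on $V_{2\tau}$.

For $t\in V_\tau$, the map $\eta\mapsto t+\eta-\Psi(\eta)$ sends $V_{2\tau}$ into itself. By Brouwer's theorem it has a fixed point, so $V_\tau\subset\Psi(V_{2\tau})$. Hence $|\Psi^{-1}(A)\cap V_{2\tau}|\ge C^{-r}|A|$. It remains to use the lower bound on the density of $\pi_0$ and to integrate over $U$. □

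### 5.3. Proof of Theorem 4

Write $I=I(\varepsilon)$ and $a_n(t)=M[H>\varepsilon\mid\hat\eta=t]$, and fix $\delta>0$.

*Part (i), step 1: an oscillating alternative.* Take $v_0$ as in (3) and extend it periodically. Put $v(u)=v_0(Nu)$ and $q_\eta=f_\eta\,v(F_\eta)$. Then $K(v,1)<I+\delta$, and the distribution function of $v$ is within $1/N$ of the identity.

The functions $b_{\eta,\eta'}=(f_{\eta'}/f_\eta)\circ F_\eta^{-1}$ form a compact subset of $\mathcal P$. As $N\to\infty$ we therefore have, uniformly in η and $\eta'$,
$$d(q_\eta,f_{\eta'})=\int\Phi(v_0(Nu),b_{\eta,\eta'}(u))\,du\to\iint\Phi(v_0(s),b_{\eta,\eta'}(u))\,ds\,du.$$
By Jensen's inequality in $u$, the limit is at least $d(v_0,1)>\varepsilon$. Fix $N$ so large that Lemma 8 applies and $\inf_\eta d(q_\eta,\mathcal F)>\varepsilon'$ for some $\varepsilon'>\varepsilon$.

*Step 2: the posterior detects it.* Let $f^\circ$ be the average of $f$ over the cells of a fixed regular partition. By convexity, $d(f,f_{\eta'})\ge d(f^\circ,f_{\eta'}^\circ)$. The sets $\{q_\eta\}$ and $\mathcal F$ are compact. So for a fine enough partition there is $a>0$ such that, for all η,
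$$d(f,\mathcal F)<\varepsilon'\quad\Longrightarrow\quad\|f^\circ-q_\eta^\circ\|_\infty>a.$$
Test $q_\eta$ against these $f$ by rejecting when the histogram of the sample differs from $q_\eta^\circ$ by more than $a/2$. By Hoeffding's inequality, both error probabilities are at most $Ce^{-2c_1n}$, for some $c_1>0$.

By (S) and compactness, $m(Y)\ge ce^{-c_1n}q_\eta(Y)$ for all $Y$ and η. The posterior mass of $\{d(f,\mathcal F)<\varepsilon'\}$ thus has $P_{q_\eta}$-expectation at most $Ce^{-c_1n}$. If $H\le\varepsilon$, this mass is at least $1-\varepsilon/\varepsilon'$. Hence $\sup_\eta P_{q_\eta}[H\le\varepsilon]\le Ce^{-c_1n}$.

*Step 3: change of measure.* Under $P_{q_\eta}$, the variable $\log\{q_\eta(Y)/f_\eta(Y)\}$ is a sum of bounded independent terms with mean $K(v,1)<I+\delta$. Hoeffding's inequality and step 2 give, for every event $D$,
$$Q_v(D)\le e^{n(I+2\delta)}M(D\cap\{H>\varepsilon\})+Ce^{-cn}.\tag{11}$$
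If $\mathcal F$ is a single density, taking $D$ to be the whole space proves (i).

Otherwise, let $A_n=\{t\in V_\tau:a_n(t)<e^{-n(I+3\delta)}\}$ and $D=\{\hat\eta\in A_n\}$. Lemma 8 and (11) give $c|A_n|\le e^{-n\delta}+Ce^{-cn}$. By Lemma 7, $\hat\eta(X)\in V_\tau\setminus A_n$ with probability tending to one. This proves (i).

*Part (ii).* Since $1/B_n$ has mean one under $M$, (5) gives $M[H>\varepsilon]\le e^{-nI+c_n}$. With (i), this gives the first limit when $\mathcal F$ is a single density.

Otherwise, let $A_n'=\{t\in V_\tau:a_n(t)>e^{-n(I-\delta)}\}$. Lemma 8 with $v=1$ and Markov's inequality give
$$c|A_n'|\le M[\hat\eta\in A_n']\le e^{-n\delta+c_n}.$$
Lemma 7 and part (i) now give the first limit.

For the second limit, note that for $q\in\mathcal P$ and any density $f$,
$$|d(f,\mathcal F)-d(q,\mathcal F)|\le K(f,q)+C_q\sqrt{K(f,q)}.\tag{12}$$
For $h^2$ and $L_1$, this holds for every density $q$ with $C_q=2\sqrt2$. It follows from the triangle inequality, $h^2\le K$ and Pinsker's inequality. For $d=K$, use
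$$K(f,f_\eta)-K(q,f_\eta)=K(f,q)+\int(f-q)\log(q/f_\eta).$$
By (4) and Markov's inequality, $E^\pi[K(f,f^*)\mid X]\to0$ in probability. So $H(X)\to d(f^*,\mathcal F)$ by (12). Since $\alpha_n$ is monotone and at most one, and $I$ is continuous, the second limit follows from the first. □

### 5.4. Proof of Theorem 5

That $R>0$ follows from (12).

*Continuity of $R^\pm$.* Mixing $g$ with a proportion λ of a suitable $f_\eta$ gives, by convexity, $R^-((1-\lambda)\varepsilon)\le R^-(\varepsilon)+C\lambda$. As $R^-$ is non-increasing, it is continuous.

For $R^+$, let $K(g,q)<\infty$ and $0<s<1$. Let $g_N$ be $g$ conditioned on the fractional part of $Nx$ being at most $s$. As $N\to\infty$, the divergences $K(g_N,q)$ and $K(g_N,f_\eta)$ tend to the corresponding divergences of $g$ plus $\log(1/s)$. Also
$$\int\sqrt{g_Nf_\eta}\to\sqrt s\int\sqrt{gf_\eta},\qquad\|g_N-f_\eta\|_1\to2\int(g-sf_\eta)_+,$$
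and all these limits are uniform in η. Taking $s$ small shows that $R^+$ is finite.

With $A=\{g>f_\eta\}$, the last limit is at least $\|g-f_\eta\|_1+2(1-s)\int_Af_\eta$. The integral $\int_Af_\eta$ is bounded away from zero when $K(g,q)$ is bounded and $\|g-f_\eta\|_1\ge\varepsilon/2$, because
$$K(g,q)+C\ge K(g,f_\eta)\ge\tfrac12\|g-f_\eta\|_1\log\Big(1\Big/\int_Af_\eta\Big)-\log2.$$
For all three distances, each $s<1$ therefore admits a $\delta>0$ with $R^+(\varepsilon+\delta)\le R^+(\varepsilon-\delta)+\log(1/s)$. As $R^+$ is non-decreasing, it is continuous.

*Upper bound on the error.* Let $\bar f_\eta=E^\pi[f\mid X,\eta]$; without embedding, omit η throughout. Theorem 1(ii) gives $E^\pi[K(f,\bar f_\eta)\mid X,\eta]\le\gamma_n/n$. It follows that, uniformly in $X$,
$$H(X)=\int d(\bar f_\eta,\mathcal F)\,d\pi(\eta\mid X)+o(1).\tag{13}$$
For $h^2$ and $L_1$, this comes from (12). For $d=K$, write
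$$K(f,\mathcal F)=\int f\log f-\sup_t\int f\log f_t.$$
The second term is Lipschitz in $L_1$. The conditional mean of the first exceeds $\int\bar f_\eta\log\bar f_\eta$ by exactly $E^\pi[K(f,\bar f_\eta)\mid X,\eta]$.

By Corollary 2 and convexity, $nK(\bar f_\eta,q)\le\log\{m(X)/q(X)\}+c_n$ for every η. Fix $\delta>0$ and let $n$ be large. If $H>\varepsilon$, then by (13) some η has $d(\bar f_\eta,\mathcal F)>\varepsilon-\delta$, and so $\log(m/q)\ge nR^+(\varepsilon-\delta)-c_n$. The case $H\le\varepsilon$ is symmetric. Markov's inequality gives
$$P_q[H>\varepsilon]\le e^{-nR^+(\varepsilon-\delta)+c_n},\qquad P_q[H\le\varepsilon]\le e^{-nR^-(\varepsilon+\delta)+c_n}.$$
Letting $\delta\to0$ proves the upper bound. In particular, the Bayes rule is consistent.

*Lower bound on the error.* This is the classical change of measure. Let $g\in\mathcal P$ lie strictly on the other side of the boundary from $q$. A consistent test chooses the side of $g$ with $P_g$-probability tending to one. By the law of large numbers for $\log(g/q)$, it does so with $P_q$-probability at least $e^{-nK(g,q)+o(n)}$.

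It remains to check that restricting $g$ to $\mathcal P$ does not change $R$. If $K(g,q)<\infty$, convolve $g$ on the circle with a positive continuous approximate identity. The resulting densities converge to $g$ in $L_1$. Their entropies also converge, by Jensen's inequality and lower semicontinuity. Hence both $K(\cdot,q)$ and $d(\cdot,\mathcal F)$ converge. □

### 5.5. Proof of Theorem 6

*Part (i).* The prior satisfies (S), so $\limsup e_n(\varepsilon)\le\varepsilon$ by Theorem 4(i).

For the converse, choose $k_n=o(n)$ with $k_n^\zeta/n\to\infty$. We have $m\ge\pi(1)$, and $K(f,1)\le\log k$ for a histogram with $k$ bins. The contribution of $\{k>k_n\}$ to $H$ thus has $P_0$-mean at most $\sum_{k>k_n}\pi(k)\log k/\pi(1)$, which is superexponentially small in $n$.

Given $k$ and the counts $N_j$, the bin probabilities $p_j$ are Dirichlet with means $\bar p_j=(N_j+1)/(n+k)$. The digamma function at $x+1$ lies between $\log x$ and $\log x+1/x$. Therefore
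$$E[p_j\log p_j\mid X,k]\le\bar p_j\log\bar p_j+1/(n+k).$$
By convexity, $E^\pi[K(f,1)\mid X,k]\le\hat K_k+k/n$, where $\hat K_k$ is the divergence of the empirical histogram from the uniform. Counting the possible vectors of counts gives $P_0[\hat K_k>t]\le\binom{n+k}ke^{-nt}$. The sum of these bounds over $k\le k_n$ is $e^{-nt+o(n)}$, which proves (i).

*Parts (ii) and (iii).* Fix $\mu_0>0$, and let $k$ be the power of two such that $\mu=n/k\in[\mu_0,2\mu_0)$. Let $M_k$ be the marginal law of the sample given $k$, with density $m_k$.

Under $M_k$, the counts are independent geometric variables with mean μ, conditioned to sum to $n$. Under $P_0$, the same holds with Poisson variables. By Stirling's formula, both conditioning events have probability of order $n^{-1/2}$. Chebyshev's inequality, applied before conditioning, then gives
$$n^{-1}\log m_k(X)-\Delta(\mu)/\mu\to0\quad\text{in }M_k\text{-probability}.\tag{14}$$
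Here $\Delta(\mu)$ is the divergence of the geometric law from the Poisson law. With $N$ geometric,
$$\Delta(\mu)=\mu-(1+\mu)\log(1+\mu)+E\log N!\le\tfrac12EN(N-1)=\mu^2.$$
The geometric law is a mixture of Poisson laws with an exponentially distributed mean, so strict convexity also gives $\Delta(\mu)<\mu\varepsilon_*$.

We next show that under $M_k$ the posterior selects $k$. The posterior odds of $\{k'>k\}$ against $k$ have mean $\sum_{k'\ge2k}\pi(k')/\pi(k)$, which tends to zero.

For $k'<k$, condition on the counts $L_1,\dots,L_{k/2}$ in the partition with $k/2$ bins. These counts split independently between their two sub-bins, uniformly under $M_k$ and according to a symmetric binomial law under $M_{k'}$. Let $a(L)$ be the Hellinger affinity between these two laws on $\{0,\dots,L\}$. Then $a(2)<1$, and $a(L)\to0$ as $L\to\infty$. By the Cauchy-Schwarz inequality,
$$E_{M_k}\sqrt{m_{k'}/m_k}\le\Big\{E_{M_k}\prod_ja(L_j)^2\Big\}^{1/2}\le Cn^{1/4}A(\mu)^{k/4}.$$
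Here $A(\mu)=E\,a(N+N')^2$, with $N$ and $N'$ independent geometric variables. This function is continuous, less than one, and tends to zero as $\mu\to\infty$.

Since $\pi(k')/\pi(k)\le e^{bk^\zeta}$, the posterior odds of $\{k'<k\}$ tend to zero in probability. This holds for every $\mu_0$ if $\zeta<1$. If $\zeta=1$, it holds once $\mu_0$ is so large that $A<e^{-2b}$ on $[\mu_0,2\mu_0]$.

Under the prior given $k$, the law of large numbers gives $K(f,1)\to\varepsilon_*$ in probability. The same is therefore true under the posterior given $k$, in $M_k$-mean. Hence $M_k[H>\varepsilon]\to1$ for every $\varepsilon<\varepsilon_*$. Changing measure with (14), we obtain
$$\limsup_ne_n(\varepsilon)\le\max_{\mu_0\le\mu\le2\mu_0}\Delta(\mu)/\mu.$$
The right side does not depend on ε and is less than $\varepsilon_*$, which proves (ii). It is also at most $2\mu_0$, and letting $\mu_0\to0$ proves (iii). □
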